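# OPTIMAL ACCURACY OF RANK-ONE DECOMPOSITIONS OF TENSORS OF ℓ-OUT-OF-k FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Let $0<\ell<k$ and $m=\min\{\ell,k-\ell\}$. Vomlel proved that the tensor of the $\ell$-out-of-$k$ function is a limit of sums of $m+1$ rank-one tensors. The summands diverge in his construction, and precision is lost when it is used in probabilistic inference. We determine, up to constant factors as $M\to\infty$, the least error attainable with $r$ rank-one tensors, symmetric or not, whose norms add up to at most $M$. Over the reals it is $M^{-(r+1-m)/m}$ for $m+1\le r\le k-1$. Over the complex numbers it is $M^{-r/m}$ for $m+1\le r\le k-m$. These ranges contain every $r$ that is at least the border rank and less than the rank. The exponents do not change under invertible input noise. Over the complex numbers we also find the exponent for every symmetric tensor with binary indices.

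*Keywords:* Bayesian networks, probabilistic inference, tensor rank, border rank, diverging components, loss of precision

*Classification:* 15A69, 68T37, 41A25

## 1. INTRODUCTION

Inference in a Bayesian network can become much cheaper when a conditional probability table is replaced by a short sum of rank-one tensors. Vomlel [11] studied this for the tensor $\boldsymbol A(\ell,k)$, which indicates that exactly $\ell$ of $k$ binary inputs equal one. With $m=\min\{\ell,k-\ell\}$, his main theorem says that $m+1$ terms approximate $\boldsymbol A(\ell,k)$ arbitrarily well. His experiments showed large savings together with occasional large errors. He asked for decompositions that avoid this loss of precision, possibly with smaller savings. Vomlel and Tichavský [12] later gave approximations with $m+1$ terms whose accuracy is tuned by one parameter.

The numbers of terms are by now known. For $0<\ell<k$ the border rank is exactly $m+1$. The rank is $k-m+1$ over $\mathbb C$ [3] and $k$ over $\mathbb R$ ([2] for symmetric terms, [8] in general). So the bound $m+1$ cannot be lowered. What it leaves open is the price of using fewer terms than the rank. The terms must then diverge as the error tends to zero [5], and their cancellation destroys accuracy. If the sum of their norms is limited to $M$, the construction of [11] with generic nodes has error of order $M^{-1/m}$.

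We find the best possible order of the error for every number $r$ of terms (Theorem 5.1). It is

$$M^{-(r+1-m)/m}\quad\text{over }\mathbb R,\ \ m+1\le r\le k-1,\qquad\qquad M^{-r/m}\quad\text{over }\mathbb C,\ \ m+1\le r\le k-m .$$

Thus each added term raises the exponent by exactly $1/m$, and real arithmetic needs exactly $m-1$ more terms than complex arithmetic to reach a given exponent. The constructions are elementary. The main work lies in the lower bounds, which apply to all decompositions, including nonsymmetric ones.

The closest earlier results concern the cases $m=1$ and $r=m+1$. Hackbusch [6] proved that for tensors of border rank two and larger rank, two terms with error $\varepsilon$ have size at least of order $\varepsilon^{-1/2}$. Liu [9] developed a general theory of the precision needed by approximate formulas. One of his examples, truncated multiplication by a linear polynomial, is a subtensor of $\boldsymbol A(m,k)$ with grouped inputs when $k>2m$, and it yields the real exponent $2/m$ for $r=m+1$. He also treats $\boldsymbol A(1,4)$ with three terms by matching terms to inputs. Our Lemma 4.2 uses a matching of the same kind, which is a quantitative form of the classical substitution method. We know of no earlier lower bound of the right order for $m\ge2$ and $r\ge m+2$.

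Section 2 fixes the notation. Sections 3 and 4 contain the constructions and the lower bounds, and Section 5 the main theorem. Noisy and multi-valued inputs are treated in Section 6 and other symmetric tensors in Section 7. Section 8 translates the exponents into a loss of digits, and Section 9 concludes.

## 2. PRELIMINARIES

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A tensor of order $k$ is a map $\boldsymbol T:\{0,1\}^k\to\mathbb F$, and its $k$ arguments are called inputs. The norm $\|\boldsymbol T\|$ is the largest modulus of an entry. A tensor of rank at most one is a tensor product of $k$ vectors from $\mathbb F^2$.

**Definition 2.1.** An *$(r,M)$-approximation* of $\boldsymbol T$ over $\mathbb F$ is a list of tensors $\boldsymbol B_1,\dots,\boldsymbol B_r$ of rank at most one over $\mathbb F$ whose *size* $\sum_j\|\boldsymbol B_j\|$ is at most $M$. Its *error* is $\|\boldsymbol T-\sum_j\boldsymbol B_j\|$. The least error of such a list is denoted by $err_{\mathbb F}(\boldsymbol T,r,M)$.

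The border rank of $\boldsymbol T$ is the least $r$ for which this quantity tends to zero as $M\to\infty$. We write $f\asymp g$ if $f/g$ lies between two positive constants for all sufficiently large $M$.

The *weight* of an index $(i_1,\dots,i_k)$ is $i_1+\dots+i_k$. A tensor is symmetric if its entry at every index of weight $n$ is a number $a_n$ depending only on $n$.

**Definition 2.2.** A symmetric tensor has *height* $\ell$ if $a_\ell\neq0$ and $a_n=0$ for $n>\ell$. It is *normalized* if, in addition, $a_\ell=1$.

**Example 2.3.** The tensor $\boldsymbol A(\ell,k)$ has $a_\ell=1$ and all other $a_n=0$, so it is normalized of height $\ell$. Exchanging the states 0 and 1 of all inputs turns it into $\boldsymbol A(k-\ell,k)$.

To *contract* an input with $(w_0,w_1)$ is to add $w_0$ times the subtensor where that input is 0 to $w_1$ times the subtensor where it is 1. Contraction multiplies the norm by at most $|w_0|+|w_1|$ and preserves rank at most one. On a symmetric tensor it replaces $a_n$ by $w_0a_n+w_1a_{n+1}$. Hence, if the height is $\ell<k$ and $w_0\ne0$, the height stays $\ell$ and $a_\ell$ is multiplied by $w_0$.

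The next lemma is the usual flattening bound.

**Lemma 2.4.** Let $\boldsymbol T$ be normalized of height $\ell$, let $\|\boldsymbol T\|\le K$, and let $0\le n\le\min\{\ell,k-\ell\}$. Then $\boldsymbol T$ has distance at least $c(n,K)>0$ from every sum of $n$ tensors of rank at most one.

*Proof.* For $0\le i,j\le n$ choose a setting of the first $n$ inputs with $i$ ones and a setting of the other inputs with $\ell-j$ ones. The corresponding entries of $\boldsymbol T$ form the matrix $(a_{\ell+i-j})$, which is triangular with unit diagonal. Such matrices with entries bounded by $K$ form a compact set of invertible matrices. For a sum of $n$ tensors of rank at most one, the same entries form a singular matrix. □

## 3. APPROXIMATIONS WITH r TERMS

Over $\mathbb C$ we use the standard averaging over roots of unity.

**Lemma 3.1.** Let $\boldsymbol T$ have height $\ell\ge1$ and let $r\ge\ell+1$. Then $err_{\mathbb C}(\boldsymbol T,r,M)=O(M^{-r/\ell})$. For $\boldsymbol T=\boldsymbol A(\ell,k)$ and $M\ge1$ the error is at most $M^{-r/\ell}$, and it is zero if $r>k-\ell$.

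*Proof.* Let $\omega=e^{2\pi i/r}$ and $0<q\le1$. Put

$$\boldsymbol B_j=\Big(\frac1r\sum_{h=0}^{\ell}a_hq^{-h}\omega^{-jh}\Big)\,(1,q\omega^j)^{\otimes k},\qquad j=1,\dots,r .$$

At weight $n=h+sr$ with $0\le h<r$ and $s\ge0$, the sum of these terms equals $a_hq^{sr}$. So the error is at most $\|\boldsymbol T\|q^r$, and the size is at most $q^{-\ell}\sum_h|a_h|$. Choose $q$ to make the latter equal to $M$. For $\boldsymbol A(\ell,k)$ an error can occur only at the weights $\ell+r,\ell+2r,\dots$ □

Over $\mathbb R$ we modify the Vandermonde construction of [11]. One node is placed so that $r$ terms reproduce $r+1$ weights.

**Lemma 3.2.** Let $\boldsymbol T$ be real of height $\ell\ge1$ and let $r\ge\ell+1$. Then $err_{\mathbb R}(\boldsymbol T,r,M)=O(M^{-(r+1-\ell)/\ell})$, with constants depending only on $r$ and $a_0,\dots,a_\ell$. If $r\ge k$, the error is zero for large $M$.

*Proof.* We may assume $a_\ell=1$. Define a linear functional $\Lambda_q$ on polynomials by $\Lambda_q(t^n)=a_nq^{\ell-n}$ for $n\le\ell$ and $\Lambda_q(t^n)=0$ for $n>\ell$. Thus $\Lambda_0$ extracts the coefficient of $t^\ell$. Put

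$$\alpha_j=j\quad(j<r),\qquad P(t)=\prod_{j<r}(t-\alpha_j),\qquad \alpha_r=\frac{\Lambda_q(tP)}{\Lambda_q(P)} .$$

The coefficients of $P$ are nonzero and alternate in sign. Hence $\alpha_r$ is a continuous negative function of $q$ on some interval $[0,q_0]$ with $q_0>0$. The nodes are therefore distinct, and the system

$$\sum_{j=1}^r\beta_j\alpha_j^n=\Lambda_q(t^n),\qquad n=0,\dots,r-1,\tag{1}$$

has a solution that is bounded on this interval. The monic polynomial $(t-\alpha_r)P$ of degree $r$ vanishes at all nodes and is annihilated by $\Lambda_q$. So (1) also holds for $n=r$.

For $q>0$ take $\boldsymbol B_j=\beta_jq^{-\ell}(1,q\alpha_j)^{\otimes k}$. The sum of these terms agrees with $\boldsymbol T$ at all weights $n\le r$. Once $q|\alpha_j|\le1$ for all $j$, its entries at larger weights have modulus at most $q^{r+1-\ell}\sum_j|\beta_j||\alpha_j|^{r+1}$, and the size is $q^{-\ell}\sum_j|\beta_j|$. Choose $q$ to be a suitable constant multiple of $M^{-1/\ell}$. □

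**Example 3.3.** For $\boldsymbol A(2,k)$ and $r=4$ the nodes are $1,2,3,-11/6$. The error is $O(q^3)$ and the size is $O(q^{-2})$.

## 4. LOWER BOUNDS ON THE ERROR

Throughout this section $\boldsymbol T$ is normalized of height $\ell\ge1$, and $1\le r\le k$ and $M\ge1$. We consider an $(r,M)$-approximation with error $\varepsilon$. After an arbitrarily small perturbation, which is harmless for lower bounds, its terms have the form

$$\boldsymbol B_j=\lambda_j\bigotimes_{i=1}^k(1,-1/z_{ij}),\qquad z_{ij}\in\mathbb F,\quad |z_{ij}|\notin\{0,1\}.\tag{2}$$

Here $|\lambda_j|\le\|\boldsymbol B_j\|$. We call $z_{ij}$ the *root* of term $j$ at input $i$, because contracting input $i$ with $(1,z_{ij})$ annihilates $\boldsymbol B_j$.

**Definition 4.1 (Greedy order).** Choose a root of least modulus and give both its input and its term the number 1. Among the roots of the remaining terms at the remaining inputs, choose one of least modulus and give its input and its term the number 2. Continue until all terms are numbered. Put $z_j=z_{jj}$ and $\rho_j=|z_j|$.

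Renumbering the inputs does not change $\boldsymbol T$. In the greedy order,

$$\rho_1\le\dots\le\rho_r\qquad\text{and}\qquad|z_{ij}|\ge\rho_{\min\{i,j\}}.\tag{3}$$

**Lemma 4.2.** Let $R=(2^rM)^{1/\ell}$ and let $s$ be the number of indices $j$ with $\rho_j<R$. If $s+\ell\le k$, then $\varepsilon\ge\frac12(1+R)^{-s}$.

*Proof.* Contract input $i$ with $(1,z_i)$ for $i=1,\dots,s$. Set the next $\ell$ inputs to 1 and all others to 0. This linear functional takes the value $a_\ell=1$ on $\boldsymbol T$. On $\boldsymbol T-\sum_j\boldsymbol B_j$ its modulus is at most $\varepsilon(1+R)^s$. It vanishes on $\boldsymbol B_j$ for $j\le s$. For $j>s$ its modulus on $\boldsymbol B_j$ is, by (3),

$$|\lambda_j|\prod_{i\le s}\Big|1-\frac{z_i}{z_{ij}}\Big|\prod_{i=s+1}^{s+\ell}\frac1{|z_{ij}|}\ \le\ 2^{r-1}R^{-\ell}\,\|\boldsymbol B_j\| .$$

Summing over $j$ gives $1\le\varepsilon(1+R)^s+\frac12$. □

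Since $s\le r$, we obtain the bound needed over $\mathbb C$.

**Corollary 4.3.** If $r+\ell\le k$, then

$$err_{\mathbb C}(\boldsymbol T,r,M)\ \ge\ \tfrac12\big(1+(2^rM)^{1/\ell}\big)^{-r}.$$

Over $\mathbb R$ there is a further obstruction, which comes from Descartes' rule of signs. Let $e_n$ be the $n$th elementary symmetric polynomial in $r$ variables, with $e_0=1$ and $e_n=0$ for $n<0$ or $n>r$.

**Lemma 4.4.** There is $\kappa_r>0$ with the following property. Let $y_1,\dots,y_r$ be real, with $|y_j|\ge1$ for $j\le b$ and $|y_j|\le1$ for $j>b$, where $0\le b\le r$. Then, for either choice of sign,

$$|e_b(y)|+|e_{b\pm1}(y)|\ \ge\ \kappa_r\prod_{j\le b}|y_j| .$$

*Proof.* The numbers $p_n=e_n(y)/\prod_{j\le b}y_j$ are the coefficients of

$$P(t)=\prod_{j\le b}(u_j+t)\prod_{j>b}(1+u_jt),$$

where $u_j=1/y_j$ for $j\le b$ and $u_j=y_j$ for $j>b$. By compactness it suffices to show that $|p_b|+|p_{b\pm1}|>0$ for every $u\in[-1,1]^r$.

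Let $n_0<\dots<n_s$ be the exponents of the nonzero coefficients of $P$. Then $n_0\le b\le n_s$, and $P$ has $n_s-n_0$ nonzero real roots, counted with multiplicity. Two consecutive exponents at distance $g$ contribute at most $\min\{g,2\}$ sign changes to $P(t)$ and $P(-t)$ together. By Descartes' rule, every such distance is therefore at most 2. But $p_b=p_{b\pm1}=0$ would produce a distance of at least 3. □

**Lemma 4.5.** Let $\mathbb F=\mathbb R$ and $\ell\le r\le k-1$, and put $H=\sum_{n<\ell}|a_n|$. If

$$\rho_{r+1-\ell}\ \ge\ R_0:=\max\{1,\ 2^{r+2}H/\kappa_r\},$$

then $\varepsilon\ge c\,M^{-(r+1-\ell)/\ell}$, where $c>0$ depends only on $r$.

*Proof.* Write $\rho=\rho_{r+1-\ell}$ and $D=\rho_{r+1-\ell}\cdots\rho_r$. Contract input $j$ with $(1,z_j)$ for $j=1,\dots,r$. This annihilates all terms. Set input $r+1$ to $h\in\{0,1\}$ and all later inputs to 0. With $z=(z_1,\dots,z_r)$ we get

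$$\Big|\sum_{n\le\ell}a_ne_{n-h}(z)\Big|\ \le\ \varepsilon\prod_{j=1}^r(1+\rho_j)\ \le\ 2^r\varepsilon\,\rho^{\,r-\ell}D,\qquad h=0,1.\tag{4}$$

The $\ell$ largest coordinates of $z/\rho$ have modulus at least 1 and the others have modulus at most 1. Lemma 4.4 with $b=\ell$ gives

$$|e_\ell(z)|+\rho\,|e_{\ell-1}(z)|\ge\kappa_rD .$$

For $n\le\ell$ we have $|e_n(z)|\le2^rD\rho^{\,n-\ell}$. Hence

$$\sum_{n<\ell}|a_n|\big(|e_n(z)|+\rho\,|e_{n-1}(z)|\big)\le2^{r+1}HD/\rho\le\kappa_rD/2 .$$

Add (4) for $h=0$ to $\rho$ times (4) for $h=1$. The last two estimates give $\kappa_rD/2\le2^{r+1}\varepsilon\rho^{\,r+1-\ell}D$, that is,

$$\varepsilon\ \ge\ \kappa_r2^{-r-2}\rho^{-(r+1-\ell)}.\tag{5}$$

Let $R=(2^rM)^{1/\ell}$. If $\rho<R$, the claim follows from (5). If $\rho\ge R$, then $s\le r-\ell$ in Lemma 4.2. That lemma applies and gives $\varepsilon\ge\frac12(1+R)^{-(r-\ell)}$, which again implies the claim. □

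When there are enough inputs, the hypothesis on the roots can be removed.

**Corollary 4.6.** If $\boldsymbol T$ is real, $\|\boldsymbol T\|\le K$ and $\ell\le r\le k-\ell$, then $err_{\mathbb R}(\boldsymbol T,r,M)\ge c(r,K)\,M^{-(r+1-\ell)/\ell}$ with $c(r,K)>0$.

*Proof.* By Lemma 4.5 we may assume $\rho_{r+1-\ell}<R_0$, and $R_0$ is bounded in terms of $r$ and $K$. Contract input $j$ with $(1,z_j)$ for $j\le r+1-\ell$. The result is a normalized tensor of height $\ell$, order at least $2\ell-1$ and norm at most $K(1+R_0)^r$. The $\ell-1$ remaining terms approximate it with error at most $\varepsilon(1+R_0)^r$. Lemma 2.4 with $n=\ell-1$ bounds $\varepsilon$ below by a positive constant. □

## 5. OPTIMAL ERROR FOR THE ℓ-OUT-OF-k FUNCTIONS

We can now prove the main result. One difficulty remains. For real approximations with $r>k-m$, Corollary 4.6 does not apply, and the terms may concentrate near either of the two constant settings of the inputs. We show that an accurate approximation must choose one of the two.

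**Theorem 5.1 (Optimal error).** Let $0<\ell<k$, $m=\min\{\ell,k-\ell\}$ and $\boldsymbol A=\boldsymbol A(\ell,k)$.

(a) If $r\le m$, the error over either field is bounded away from zero.

(b) If $m+1\le r\le k-m$, then for all $M\ge1$

$$\tfrac12\big(1+(2^rM)^{1/m}\big)^{-r}\ \le\ err_{\mathbb C}(\boldsymbol A,r,M)\ \le\ M^{-r/m}.$$

(c) If $m+1\le r\le k-1$, then

$$err_{\mathbb R}(\boldsymbol A,r,M)\ \asymp\ M^{-(r+1-m)/m},$$

with constants that depend only on $r$.

(d) For large $M$ the error is zero over $\mathbb C$ if $r\ge k-m+1$, and over $\mathbb R$ if $r\ge k$.

*Proof.* By Example 2.3 we may assume $\ell=m\le k/2$. Part (a) is Lemma 2.4. Part (d) and the upper bounds in (b) and (c) are Lemmas 3.1 and 3.2. The lower bound in (b) is Corollary 4.3. It remains to prove the lower bound in (c).

Take a real $(r,M)$-approximation of the form (2) with $M\ge1$ and error $\varepsilon$. An *assignment* is an injection $\sigma$ from the $r$ terms to the $k$ inputs. It selects the roots $y_j=z_{\sigma(j)j}$. Let $b(\sigma)$ be the number of these that have modulus greater than 1.

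Contract input $\sigma(j)$ with $(1,y_j)$ for every $j$. This annihilates all terms. Setting $h$ of the other $k-r$ inputs to 1 and the rest to 0 turns $\boldsymbol A$ into $e_{\ell-h}(y)$. Therefore

$$|e_n(y)|\le2^r\varepsilon\prod_j\max\{1,|y_j|\}\qquad\text{for all }n\in I:=\{\ell-(k-r),\dots,\ell\}.$$

The interval $I$ has at least two elements. If $b(\sigma)\in I$ for some $\sigma$, then $I$ also contains a neighbour of $b(\sigma)$. Lemma 4.4 then gives $\varepsilon\ge\kappa_r2^{-r-1}$, and we are done. So assume that $b(\sigma)\notin I$ for every assignment.

Since $k>r$, any assignment $\sigma$ can be turned into any other assignment $\tau$ by moving one term at a time to an unused input. Indeed, to bring term $j$ to input $\tau(j)$, first move the present occupant of that input, if there is one, to an unused input. This disturbs no term that is already in its final place. Each move changes $b$ by at most one, so $b$ cannot pass from one side of $I$ to the other. Two cases remain.

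*Case 1: $b(\sigma)\ge\ell+1$ for all $\sigma$.* Applying this to the greedy order shows that $\rho_{r+1-\ell}>1$. For $\boldsymbol A$ we have $H=0$ and $R_0=1$, so Lemma 4.5 gives the required bound.

*Case 2: $b(\sigma)\le\ell-(k-r)-1$ for all $\sigma$.* Put $\ell'=k-\ell$. Every assignment selects at least $\ell'+1$ roots of modulus less than 1, and in particular $r>\ell'$. Exchange the states 0 and 1 of all inputs. This gives an approximation of $\boldsymbol A(\ell',k)$ with the same size and error, and it replaces every root by its reciprocal. The new approximation is in Case 1 with $\ell'$ in place of $\ell$. Hence

$$\varepsilon\ \ge\ c\,M^{1-(r+1)/\ell'}\ \ge\ c\,M^{1-(r+1)/\ell},$$

because $\ell'\ge\ell$ and $M\ge1$. □

**Remark 5.2.** For $0<\ell<k$, Theorem 4.3 of [11] states that $err_{\mathbb R}(\boldsymbol A,m+1,M)\to0$. Theorem 5.1 gives the optimal speed of this convergence, and the optimal speed for every larger number of terms. It also shows that nonsymmetric terms never improve the exponent, since the constructions of Section 3 are symmetric.

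## 6. NOISY AND MULTI-VALUED INPUTS

In [11] the noisy table is obtained from $\boldsymbol A(\ell,k)$ by applying a stochastic $2\times2$ matrix to each input. This matrix is invertible unless the output of the noise is independent of its input. We allow a different matrix at each input.

**Corollary 6.1.** Let $\boldsymbol N=(\boldsymbol G_1\otimes\dots\otimes\boldsymbol G_k)\boldsymbol A(\ell,k)$, where $0<\ell<k$ and the $\boldsymbol G_i$ are invertible real matrices. Then Theorem 5.1 holds for $\boldsymbol N$ up to constant factors for large $M$, with constants that may also depend on $k$ and the matrices.

*Proof.* The map $\boldsymbol G_1\otimes\dots\otimes\boldsymbol G_k$ and its inverse preserve rank one and change norms by bounded factors. □

**Corollary 6.2.** Let $1\le\ell\le k/2$ and $n_1,\dots,n_k\ge1$. Let $\boldsymbol S$ be the indicator of $i_1+\dots+i_k=\ell$ on $\prod_j\{0,\dots,n_j\}$, and extend Definition 2.1 to this index set. Then parts (b) and (c) of Theorem 5.1 hold for $\boldsymbol S$ with $m=\ell$, in the same ranges of $r$.

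*Proof.* The lower bounds follow because $\boldsymbol A(\ell,k)$ is a subtensor of $\boldsymbol S$. For the upper bounds, replace each vector $(1,x)$ in Section 3 by $(1,x,\dots,x^{n_j})$. The estimates there hold for all weights, and $|x|\le1$. □

## 7. OTHER SYMMETRIC TENSORS

Consider a tensor

$$\boldsymbol T=\sum_{\nu=1}^p\boldsymbol G_\nu^{\otimes k}\,\boldsymbol T_\nu,\tag{6}$$

where $\boldsymbol T_\nu$ has height $\ell_\nu$, the $2\times2$ matrices $\boldsymbol G_\nu$ are invertible, and their first columns $\boldsymbol v_\nu$ are pairwise nonproportional. Put $d=\sum_\nu(\ell_\nu+1)$.

We recall Sylvester's theorem on binary forms ([4], [7, Section 1.3]). Over $\mathbb C$, the symmetric border rank of a symmetric tensor is the rank of its middle flattening. If the symmetric rank is larger, then the tensor has the form (6) with some $\ell_\nu\ge1$, its symmetric border rank is $d$, and its symmetric rank is $k+2-d$.

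For $r$ below the flattening rank the error is bounded away from zero, and for $r$ at least the symmetric rank it is eventually zero. Over $\mathbb C$ the next theorem therefore covers all remaining cases.

**Theorem 7.1 (Optimal error for symmetric tensors).** Let $\boldsymbol T$ be given by (6), with all $\boldsymbol G_\nu$ and $\boldsymbol T_\nu$ defined over $\mathbb F$ and some $\ell_\nu\ge1$. Let $d\le r\le k+1-d$. Then $err_{\mathbb F}(\boldsymbol T,r,M)\asymp M^{-\gamma}$, where

$$\gamma=\max_{\substack{r_1+\dots+r_p=r\\ r_\nu\ge\ell_\nu+1}}\ \ \min_{\nu:\ \ell_\nu\ge1}\ \gamma_{\mathbb F}(\ell_\nu,r_\nu),\qquad\gamma_{\mathbb C}(\ell,n)=\frac n\ell,\qquad\gamma_{\mathbb R}(\ell,n)=\frac{n+1-\ell}{\ell},$$

and the maximum is over integers $r_\nu$.

*Proof.* For the upper bound, approximate $\boldsymbol T_\nu$ with $r_\nu$ terms by Lemma 3.1 or 3.2. A tensor of height zero has rank one.

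For the lower bound, take an $(r,M)$-approximation with $M\ge1$ and error $\varepsilon$. All constants below depend only on $r$ and the data in (6). Write $\boldsymbol B_j=\mu_j\bigotimes_i\boldsymbol u_{ij}$ with Euclidean unit vectors $\boldsymbol u_{ij}$. Fix $\delta>0$ so small that no unit vector $\boldsymbol u$ satisfies $|\det(\boldsymbol u,\boldsymbol v_\nu)|<\delta$ for two different $\nu$. Let $n_\nu$ be the number of $j\le r$ with $|\det(\boldsymbol u_{jj},\boldsymbol v_\nu)|<\delta$. Then $\sum_\nu n_\nu\le r$.

Fix $\nu$. We make two groups of contractions.

1. For each of the $r-n_\nu$ indices $j$ not counted by $n_\nu$, contract input $j$ with the linear form $\det(\boldsymbol u_{jj},\cdot)$. This annihilates $\boldsymbol B_j$.
2. For each $\nu'\ne\nu$, contract $\ell_{\nu'}+1$ further inputs with the form $\det(\boldsymbol v_{\nu'},\cdot)$. This annihilates the summand $\nu'$ of (6), because contracting a tensor of height $\ell_{\nu'}$ at $\ell_{\nu'}+1$ inputs with multiples of $(0,1)$ gives zero.

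There are enough inputs, since the number left over is

$$k'=k-(r-n_\nu)-(d-\ell_\nu-1)\ \ge\ n_\nu+\ell_\nu .$$

All the forms used are bounded, and their values at $\boldsymbol v_\nu$ are bounded away from zero. Apply $\boldsymbol G_\nu^{-1}$ to the remaining inputs and normalize. By the remarks on contraction in Section 2, we obtain a normalized tensor of height $\ell_\nu$, order $k'$ and bounded norm. It has an approximation with $n_\nu$ terms, size $O(M)$ and error $O(\varepsilon)$.

If $n_\nu\le\ell_\nu$ for some $\nu$, Lemma 2.4 bounds $\varepsilon$ below by a positive constant. Otherwise $n_\nu\ge\ell_\nu+1$ for all $\nu$. Then Corollary 4.3 or 4.6 gives

$$\varepsilon\ge c\,M^{-\gamma_{\mathbb F}(\ell_\nu,n_\nu)}\qquad\text{for every }\nu\text{ with }\ell_\nu\ge1 .$$

The numbers $n_\nu$ can be increased to an admissible choice of the $r_\nu$, and $\gamma_{\mathbb F}(\ell,n)$ increases with $n$. So the least of these exponents is at most $\gamma$. □

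**Example 7.2.** The tensor of the threshold function "at least $\ell$ out of $k$" is $(1,1)^{\otimes k}$ minus a tensor of height $\ell-1$. For $\ell\ge2$ and $\ell+1\le r\le k-\ell$, its exponent is $(r-1)/(\ell-1)$ over $\mathbb C$ and $(r+1-\ell)/(\ell-1)$ over $\mathbb R$.

## 8. LOSS OF PRECISION

Suppose that each term is computed with relative error at most $\eta$. The best accuracy that can be guaranteed is

$$\Delta_{\mathbb F}(r,\eta)=\inf_{\boldsymbol B_1,\dots,\boldsymbol B_r}\ \max_{|\delta_j|\le\eta}\Big\|\boldsymbol A(\ell,k)-\sum_j(1+\delta_j)\boldsymbol B_j\Big\|,$$

where the $\boldsymbol B_j$ have rank at most one over $\mathbb F$. This is the perturbation model of [9]. The balancing of approximation and rounding errors used below goes back to [1].

**Corollary 8.1.** Let $0<\ell<k$. As $\eta\to0$, the quantity $\Delta_{\mathbb F}(r,\eta)$ has exact order $\eta^\theta$, where

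$$\theta=\frac{r+1-m}{r+1}\quad(\mathbb F=\mathbb R,\ \ m+1\le r\le k-1),\qquad\theta=\frac r{r+m}\quad(\mathbb F=\mathbb C,\ \ m+1\le r\le k-m).$$

*Proof.* For a list of size exactly $M$ and error $\varepsilon$, the maximum is at most $\varepsilon+\eta M$. It is at least $\varepsilon$, by taking all $\delta_j=0$. It is at least $\eta M/r$, by giving the largest term the perturbations $\pm\eta$. Let $\gamma$ be the exponent in Theorem 5.1 and put $M_0=\eta^{-1/(\gamma+1)}$. An optimal $(r,M_0)$-approximation achieves $O(\eta^{\gamma/(\gamma+1)})$. No list achieves a smaller order, as follows from Theorem 5.1 if $M\le M_0$ and from the bound $\eta M/r$ otherwise. Finally, $\gamma/(\gamma+1)=\theta$. □

So $\theta$ is the asymptotic fraction of digits that survive. Table 1 lists it for $k=8$, the number of neighbours of an interior field in the Minesweeper model of [11].

**Table 1.** The fraction $\theta$ for $k=8$, given as (real, complex). The value 1 means that an exact decomposition exists, and a dash means that $r$ is below the border rank.

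| $m$ | $r=3$ | $r=4$ | $r=5$ | $r=6$ | $r=7$ |
|---|---|---|---|---|---|
| 1 | 3/4, 3/4 | 4/5, 4/5 | 5/6, 5/6 | 6/7, 6/7 | 7/8, 7/8 |
| 2 | 1/2, 3/5 | 3/5, 2/3 | 2/3, 5/7 | 5/7, 3/4 | 3/4, 1 |
| 3 | – | 2/5, 4/7 | 1/2, 5/8 | 4/7, 1 | 5/8, 1 |
| 4 | – | – | 1/3, 1 | 3/7, 1 | 1/2, 1 |

## 9. CONCLUSIONS

We determined the optimal order of the error for tensors of $\ell$-out-of-$k$ functions for every number of terms, over both fields. At the level of a single table this answers the question raised in [11]. In the model of Section 8, every real decomposition with $m+1\le r<k$ terms loses asymptotically at least the fraction $m/(r+1)$ of the digits, and Lemma 3.2 loses no more. With complex terms, $m+1$ of them already keep more than half of the digits.

Our bounds concern the entries of a table. Their effect on posterior probabilities in an inference scheme such as [10] depends also on the probability of the evidence, and we have not studied it. We also leave open the best constants in Theorem 5.1 and the real exponents of general symmetric tensors outside the hypotheses of Theorem 7.1.

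## REFERENCES

[1] D. Bini, G. Lotti, and F. Romani: Approximate solutions for the bilinear form computational problem. SIAM J. Comput. *9* (1980), 692–697.

[2] M. Boij, E. Carlini, and A. V. Geramita: Monomials as sums of powers: the real binary case. Proc. Amer. Math. Soc. *139* (2011), 3039–3043.

[3] L. Chen, E. Chitambar, R. Duan, Z. Ji, and A. Winter: Tensor rank and stochastic entanglement catalysis for multipartite pure states. Phys. Rev. Lett. *105* (2010), 200501.

[4] G. Comas and M. Seiguer: On the rank of a binary form. Found. Comput. Math. *11* (2011), 65–78.

[5] V. de Silva and L.-H. Lim: Tensor rank and the ill-posedness of the best low-rank approximation problem. SIAM J. Matrix Anal. Appl. *30* (2008), 1084–1127.

[6] W. Hackbusch: Minimal divergence for border rank-2 tensor approximation. Linear Multilinear Algebra *70* (2022).

[7] A. Iarrobino and V. Kanev: Power Sums, Gorenstein Algebras, and Determinantal Loci. Lecture Notes in Math. *1721*, Springer, Berlin 1999.

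[8] J. Li: Rank additivity and Comon's conjecture for real Hankel tensors. arXiv:2611.13823, 2026.

[9] M. Liu: Precision complexity of algebraic computation: from border rank to quantization and dropout. arXiv:2612.21447, 2026.

[10] P. Savický and J. Vomlel: Exploiting tensor rank-one decomposition in probabilistic inference. Kybernetika *43* (2007), 747–764.

[11] J. Vomlel: Rank of tensors of ℓ-out-of-k functions: an application in probabilistic inference. Kybernetika *47* (2011), 317–336.

[12] J. Vomlel and P. Tichavský: An approximate tensor-based inference method applied to the game of Minesweeper. In: Probabilistic Graphical Models (PGM 2014), Lecture Notes in Comput. Sci. *8754*, Springer 2014.
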